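# What simplified Newton snapshots span: symmetry classes and reachable states of a semilinear control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manns and Ulbrich generate control-independent snapshots for reduced models of $\partial_ty-a\Delta y+by^3=Fu(t)$ by alternating impulse responses and pointwise products. Each round corresponds to a simplified Newton step. We determine the space that the snapshots span when this procedure is continued. On every bounded Lipschitz domain of dimension at most three and for every actuator $F\in L^2$, it consists of the functions that share the symmetries of $F$, including those that come from tilings by reflection.

For bounded $F$, we show that all of this space is needed. The states reached in arbitrarily short time by arbitrarily small variations of the scalar control have nonempty interior in each of its finite-dimensional projections. No spectral, bracket, or genericity condition is required. We also compare one and two Newton steps.

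## 1. Introduction

A model obtained by proper orthogonal decomposition (POD) lives in the span of its snapshots. If the model must serve many controls without an update, a direction missing from this span causes an error that additional basis vectors cannot remove.

Ghiglieri and Ulbrich [5] use impulse responses of the linearized equation as control-independent snapshots. Manns and Ulbrich [12] interpret these as the first step of a simplified Newton method. For the second step, they multiply basis vectors and compute the impulse responses of the products. Their guiding example is
$$\partial_ty-a\Delta y+by^3=Fu(t),\qquad y|_{\partial\Omega}=0, \tag{1.1}$$
with a scalar control $u$ and a fixed actuator $F$.

We ask which functions this procedure eventually generates and whether the control system excites all of them. The second part is not automatic. The procedure multiplies arbitrary basis vectors, while (1.1) forms only the cube of a state that is driven by a single input.

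For the linear equation the answer is spectral. One input reaches at most one direction in each eigenspace; see Fattorini [4]. Boulard [3] treats the actuator $F=1$ on generic domains.

For polynomial nonlinearities, the saturation technique of Jurdjevic and Kupka [10] and Agrachev and Sarychev [1] produces further directions. Glatt-Holtz et al. [6] and Nersesyan [14] use it to prove approximate controllability of reaction-diffusion equations when iterated products of the actuators span a dense subspace. Hairer and Mattingly [8] use a related condition for stochastic equations. For (1.1), these products are the odd powers of $F$. They span a single line if $F$ is the indicator function of a control region.

Invariant subspaces need not come from symmetries of the domain. Neuberger et al. [15] exhibit such *anomalous invariant subspaces* on the cube, and Schneider and Dai [16] describe related symmetries on an interval by groupoids. Mendes and Radeschi [13] relate polynomial algebras that are closed under the Laplacian to equidistant partitions of spheres. We take from their work the idea of recovering geometry from such an algebra and its averaging operator.

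### 1.1. Contribution

We classify the closed subspaces of $L^2(\Omega)$ that are invariant under the Dirichlet heat semigroup and under triple products (Proposition 3.2 and Theorem 3.7). We deduce that the snapshot spaces converge to the *symmetry class* $H_F$ of the actuator (Theorem 4.1). For $F\ge0$, this is the space of functions that are invariant under all isometries preserving $\Omega$ and $F$.

We then prove that (1.1) is accessible in every finite-dimensional projection of $H_F$ for every bounded $F$ (Theorem 5.5). For example, let $F$ be the indicator function of any set of positive measure that no nontrivial isometry of $\Omega$ preserves. Then any finite number of Fourier coefficients of the state can be varied independently, whatever the multiplicities of the spectrum. Accessibility is weaker than the controllability obtained in [6, 14], but here it is characterized for all bounded actuators. We are not aware of an earlier characterization of this kind or of an earlier classification on general domains.

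### 1.2. Structure of the paper

Section 2 defines the snapshot spaces. Section 3 classifies the invariant subspaces, and Section 4 identifies the limit of the snapshot spaces. Section 5 treats the reachable states. Section 6 discusses the number of Newton steps, and Section 7 concludes. The appendix contains estimates for the nonlinear flow.

## 2. Snapshot spaces of the simplified Newton method

### 2.1. Guiding example

The following assumption holds throughout.

**Assumption 2.1.** Let $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded connected Lipschitz domain. Let $a,b>0$, $0\ne F\in H:=L^2(\Omega)$, and $\bar u\in\mathbb R$. Let $\bar y\in H^1_0(\Omega)$ be the unique solution of $-a\Delta\bar y+b\bar y^3=F\bar u$.

We write $y_u$ for the solution of (1.1) with $y_u(0)=\bar y$ and $u\in L^2(0,T)$. We use the following standard properties of $S(t):=e^{ta\Delta}$.

* **(S1)** $S$ is a positive analytic semigroup on $H$ and $L^6$, and $\|S(t)\|_{L^p\to L^q}\le Ct^{-\frac d2(\frac1p-\frac1q)}$ for $p\le q$. Moreover, $D(\Delta)\hookrightarrow C_0(\Omega)$. Thus $\bar y$ and all eigenfunctions are continuous on $\overline\Omega$ and vanish on $\partial\Omega$.
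* **(S2)** For $t>0$ and $f\in H$, the function $S(t)f$ is real analytic in $\Omega$. If it vanishes on a set of positive measure, then $f=0$.
* **(S3)** If $E\subset H$ is a closed $S$-invariant subspace, then its orthogonal projector commutes with $\Delta$. Finite sums of eigenfunctions in $E$ are dense in $E$, $E\cap L^6$, and $E\cap D(\Delta)$ in the respective norms.

### 2.2. The snapshot spaces

Let $\bar S$ be the semigroup generated by $a\Delta-3b\bar y^2$. The simplified Newton iterates of [12] are $\bar y+z^{(k)}$, where $z^{(0)}=0$ and
$$z^{(k+1)}(t)=\int_0^t\bar S(t-s)\Big(F(u(s)-\bar u)-3b\bar y\,z^{(k)}(s)^2-b\,z^{(k)}(s)^3\Big)\,ds .$$
For every control, $z^{(k)}(t)$ lies in the space $X_k$ defined by
$$X_1:=\overline{\operatorname{span}}\{\bar S(t)F\mid t\ge0\},$$
$$X_{k+1}:=\overline{\operatorname{span}}\Big(X_k\cup\{\bar S(t)(fgh)\mid t\ge0,\ f,g,h\in\mathbb R\bar y+(X_k\cap L^\infty)\}\Big).$$
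Closures are taken in $H$. The spaces $X_1$ and $X_2$ are the untruncated counterparts of the bases $\mathcal B^{(1)}$ and $\mathcal B^{(12)}$ in [12, Sec. 5].

## 3. Invariant subspaces

### 3.1. Symmetry classes

**Definition 3.1.** Let $D_1,\dots,D_N\subset\Omega$ be disjoint domains, called *chambers*. Let $\mathcal G$ be a set of triples $(D_i,\gamma,\sigma)$, where $\gamma$ is an isometry of $\mathbb R^d$ that maps $D_i$ onto a chamber and $\sigma\in\{\pm1\}$.

We require the following *mirror condition* for some finite union $\Sigma$ of affine subspaces of codimension at least two. Every point of $\Omega\setminus(\Sigma\cup\bigcup_iD_i)$ is the center of a ball in $\Omega$ that has an open half in some $D_i$, and $(D_i,\varrho,-1)\in\mathcal G$ for the reflection $\varrho$ that exchanges the halves. Then
$$H_{\mathcal G}:=\{f\in H\mid f\circ\gamma=\sigma f\text{ on }D_i\text{ for all }(D_i,\gamma,\sigma)\in\mathcal G\}$$
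is called a *symmetry class*.

The single chamber $D_1=\Omega$ gives the usual spaces of even and odd functions, including $H$ itself. On an L-shaped domain made of three congruent squares, the functions that are odd across both interior edges form a class with three chambers.

**Proposition 3.2.** *Every symmetry class is closed and $S$-invariant, and it contains $fgh$ whenever it contains $f,g,h\in L^6$.*

*Proof.* Only the invariance needs an argument. The Dirichlet heat semigroup of $\bigcup_iD_i$ acts on each chamber separately and commutes with isometries. It therefore preserves $H_{\mathcal G}$, which is consequently spanned by eigenfunctions $e\in H_0^1(\bigcup_iD_i)\subset H^1_0(\Omega)$.

In a ball from the mirror condition, $e$ is odd and solves the eigenvalue equation in each half. The even part of a test function does not contribute to the weak formulation, and the odd part has zero trace on the mirror. Thus $e$ solves the equation in the ball and hence in $\Omega\setminus\Sigma$. Since $\Sigma$ has zero capacity, $e$ is an eigenfunction on $\Omega$. ∎

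We prove a converse in which products are needed only on a subset of $\Omega$. This generality is used in Section 5.

**Assumption 3.3.** Let $E\neq\{0\}$ be a closed $S$-invariant subspace of $H$. Let $\omega\subset\Omega$ have positive measure, and let $P$ denote multiplication by $1_\omega$. Assume that $PE\subset E$ and that $P(fgh)\in E$ for all bounded $f,g,h\in E$.

### 3.2. The algebra of an invariant subspace

Let Assumption 3.3 hold for the rest of this section. The orthogonal projector $Q$ onto $E$ commutes with $\Delta$ and $P$. Let $\mathcal E$ be the space of finite sums of eigenfunctions in $E$. Its common zero set $Z\subset\Omega$ is a null set.

To keep track of signs, we set $\hat g(x,s):=sg(x)$ on $\Omega\times\{\pm1\}$. Let $\mathcal A$ be the smallest unital algebra of functions on $\Omega\times\{\pm1\}$ that contains $\hat e$ for all $e\in\mathcal E$ and is closed under $\Delta$. Its elements are analytic, and it is invariant under $s\mapsto-s$. With $f$ and $g$, it contains
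$$\Gamma(f,g):=\nabla f\cdot\nabla g=\tfrac12\big(\Delta(fg)-f\Delta g-g\Delta f\big).$$
Two points of $(\Omega\setminus Z)\times\{\pm1\}$ are *equivalent* if $\mathcal A$ does not separate them. The equivalence classes are compact because $\mathcal E\subset C_0(\Omega)$.

**Lemma 3.4.** *If $g\in C_c(\Omega\setminus Z)$ and $\hat g$ is constant on equivalence classes, then $Pg\in E$.*

*Proof.* The space $\mathcal K:=\{k\in C_c^\infty(\Omega)\mid Pk\in E\}$ is closed under triple products. For $k\in\mathcal K$, the function $w:=(1-Q)k\in H^2_{\rm loc}$ vanishes a.e. on $\omega$, and hence so does $\Delta w$. Thus $(1-Q)P\Delta k=P\Delta w=0$, and $\mathcal K$ is closed under $\Delta$. Approximation by odd polynomials shows that $\theta(e_1,\dots,e_n)\in\mathcal K$ if $e_i\in\mathcal E$ and $\theta$ is smooth, odd, and zero near the origin.

Choose $e=(e_1,\dots,e_n)\in\mathcal E^n$ and $\delta>0$ with $|e|\ge2\delta$ on $\operatorname{supp}g$, and set $U:=\{|e|>\delta\}$. Then $\mathcal K|_U$ contains $\mathcal E|_U$ and the functions $\nu_i:=e_i/|e|$. Let $\mathcal M$ be the span of the products of two elements of $\mathcal K|_U$. We have $1=\sum_i\nu_i^2\in\mathcal M$ and
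$$\Delta m=\sum_i\nu_i\big(\Delta(\nu_im)-m\Delta\nu_i\big)\in\mathcal M\qquad\text{for }m\in\mathcal M .$$
Hence the functions $m(x)+sk(x)$ with $m\in\mathcal M$ and $k\in\mathcal K|_U$ form a unital algebra that is closed under $\Delta$. It contains the restriction of $\mathcal A$.

By the Stone–Weierstrass theorem, $\hat g$ is a uniform limit of elements of $\mathcal A$ on $\overline U\times\{\pm1\}$. Their odd parts in $s$ give $k_j\in\mathcal K$ with $k_j\to g$ uniformly on $U$. Let $\chi$ be smooth, with $\chi=0$ on $[0,\delta]$ and $\chi=1$ on $[2\delta,\infty)$. Then $\sum_i(\chi(|e|)\nu_i)^2k_j\in\mathcal K$ converges to $g$ uniformly on $\Omega$. ∎

### 3.3. Continuous symmetries

Let $r\ge1$ be the largest dimension of $\{\nabla f(x,1)\mid f\in\mathcal A\}$ for $x\in\Omega$. We call $x\in\Omega\setminus Z$ *regular* if this dimension is attained at $x$. By analyticity, the regular points form an open set of full measure. Gram determinants of gradients belong to $\mathcal A$, so regularity is preserved under equivalence.

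The next lemma is close to the classical theory of isoparametric surfaces and to the work of Gromoll and Grove [7]. Compactness allows a short direct proof.

**Lemma 3.5.** *Let $r<d$. There are Cartesian coordinates $x=(x',x'')\in\mathbb R^{d-r+1}\times\mathbb R^{r-1}$ such that $\Omega$, all components of $\Omega\setminus Z$, and all elements of $\mathcal A$ are invariant under the rotations of $x'$.*

*Proof.* Fix a regular $x$ and $f=(f_1,\dots,f_r)\in\mathcal A^r$ with $\det\Gamma(f_i,f_j)\ne0$ at $(x,1)$, and hence on its equivalence class. Near this class, $f$ is a submersion. Since $r$ is maximal, all elements of $\mathcal A$ are locally constant on its fibers. Thus the component $\mathcal L$ of the class through $(x,1)$ is a compact submanifold of dimension $d-r$. It has a neighborhood $V\cong\mathcal L\times\text{ball}$ in which $f$ is the projection onto the ball. On $V$, every element of $\mathcal A$ is a function of $f$.

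Let $r=1$. Since $|\nabla f|$ and $\Delta f$ are functions of $f$, the level sets of $f$ are parallel and have constant mean curvature. For $d=2$, it follows that $\mathcal L$ is a circle. For $d=3$, we use Alexandrov's theorem [2] that a compact connected embedded surface of constant mean curvature in $\mathbb R^3$ is a sphere. Thus all elements of $\mathcal A$ are radial near $\mathcal L$.

Let $r=2$ and $d=3$. The fibers in $V$ are periodic orbits of $\nabla f_1\times\nabla f_2$, with a smooth period $p(f)$. The field $K:=p(f)\,\nabla f_1\times\nabla f_2$ is divergence free, and its flow $\phi_t$ satisfies $\phi_1=\mathrm{id}$. From $[K,\nabla f_i]f_j=K\Gamma(f_i,f_j)=0$ we obtain $[K,\nabla f_i]=c_iK$ with scalar functions $c_i$. They satisfy
$$Kc_i=\operatorname{div}[K,\nabla f_i]=K\Delta f_i=0 .$$
Consequently, $\phi_t^*\nabla f_i=\nabla f_i+tc_iK$, and $t=1$ gives $c_i=0$. The flow thus preserves the frame $(\nabla f_1,\nabla f_2,K)$, whose Gram matrix is a function of $f$. Hence $K$ is a Killing field. Since its orbits are closed, it generates the rotations about an axis.

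In both cases, the infinitesimal rotations annihilate $\mathcal A$ on an open set. By analyticity and the symmetry $s\mapsto-s$, they do so everywhere. Along a rotation orbit that starts in $\Omega\setminus Z$, some $e\in\mathcal E$ keeps a constant nonzero value, so the orbit cannot reach $Z\cup\partial\Omega$. Finally, $\Omega$ is the interior of the closure of $\Omega\setminus Z$. ∎

### 3.4. Discrete symmetries

If $r=d$, we set $q(x):=x$ and $\Omega^*:=\Omega$. Otherwise, we set $q(x):=(|x'|,x'')$ and $\Omega^*:=q(\Omega\setminus\{x'=0\})$; no point with $x'=0$ is regular. In both cases, $\Omega^*\subset\mathbb R^r$ is connected. We regard the elements of $\mathcal A$ as functions of $(q,s)$. Then $\Gamma$ keeps its form, and $\Delta$ becomes $\Delta_q+(d-r)q_1^{-1}\partial_1$.

We call the components of $\Omega\setminus Z$, and also their images in $\Omega^*$, chambers. An isometry of $\mathbb R^r$ is *admissible* if $r=d$ or if it preserves $q_1$. Admissible isometries lift to isometries of $\mathbb R^d$. For a chamber $D$, let $\mathcal G(D)$ be the set of pairs $(\gamma,\sigma)$ such that $\gamma$ is admissible, $\gamma D$ is a chamber, and
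$$g(\gamma\eta,\sigma)=g(\eta,1)\qquad\text{for all }g\in\mathcal A \tag{3.1}$$
holds for all $\eta\in D$. Such pairs can be composed and inverted.

**Lemma 3.6.** *The set $\mathcal G(D)$ is finite. For regular $\xi\in D$, the equivalence class of $(\xi,1)$ is $\{(\gamma\xi,\sigma)\mid(\gamma,\sigma)\in\mathcal G(D)\}$.*

*Proof.* Let $(\xi',\sigma)$ be equivalent to $(\xi,1)$. Choose $f\in\mathcal A^r$ such that $G:=(\Gamma(f_i,f_j))$ is invertible at $(\xi,1)$. Then $f$ is an analytic chart at both points, and $f(\gamma\eta,\sigma)=f(\eta,1)$ defines a local diffeomorphism with $\gamma\xi=\xi'$. In these charts,
$$\partial g/\partial f_i=\sum_j(G^{-1})_{ij}\,\Gamma(f_j,g).$$
By induction, every derivative of $g\in\mathcal A$ is an element of $\mathcal A$ divided by a power of $\det G$. Thus the Taylor series of $g$ at the two points agree, and (3.1) holds near $\xi$.

Applied to the entries of $G$, (3.1) shows that $\gamma$ is the restriction of an isometry. If $r<d$, applying it to $\Delta f_i$ shows that $\gamma$ preserves the field $q_1^{-1}\partial_1$, and therefore its length. Hence $\gamma$ is admissible.

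Let $D'$ be the chamber of $\xi'$, and let $U$ be the component of $D\cap\gamma^{-1}D'$ that contains $\xi$. By analyticity, (3.1) holds on $U$. If $\eta\in D\cap\partial U$, then $\gamma\eta\in\partial D'$ corresponds to points of $Z\cup\partial\Omega$. All $e\in\mathcal E$ then vanish at $\gamma\eta$ and, by continuity, at $\eta$. This contradicts $\eta\in D$. Thus $U=D$ and $\gamma D\subset D'$. The same argument for $\gamma^{-1}$ gives $\gamma D=D'$.

The equivalence class is compact, and it is discrete because $f$ is a chart at each of its points. For the same reason, $(\gamma\xi,\sigma)$ determines $\gamma$. Hence $\mathcal G(D)$ is finite. ∎

### 3.5. Classification

We can now identify $E$.

**Theorem 3.7.** *Under Assumption 3.3, $E$ is a symmetry class.*

*Proof.* Let $\tilde E\supset E$ be the space of all $g\in H$ that are functions of $q$ and satisfy $g\circ\gamma=\sigma g$ on $D$ for all chambers $D$ and all $(\gamma,\sigma)\in\mathcal G(D)$. On functions of $q$, the orthogonal projector onto $\tilde E$ is
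$$\Pi g=\frac1{|\mathcal G(D)|}\sum_{(\gamma,\sigma)\in\mathcal G(D)}\sigma\,g\circ\gamma\qquad\text{on }D .$$
If $g$ is continuous with compact support in the regular set, then so is $\Pi g$. Lemmas 3.4 and 3.6 give $P\Pi g\in E$. By density, $P\tilde E\subset E$.

The Dirichlet heat semigroup of $\Omega\setminus Z$ preserves $\tilde E$. It also preserves $E$, because the eigenfunctions in $E$ belong to $H^1\cap C_0(\Omega\setminus Z)\subset H^1_0(\Omega\setminus Z)$. Thus $\tilde E\ominus E$ is spanned by eigenfunctions $\varphi$ of this semigroup, which are analytic on each chamber. Since $P\varphi\in E$, they satisfy $\|P\varphi\|_H^2=(\varphi,P\varphi)_H=0$.

Fix a chamber $D_0$ that meets $\omega$ in a set of positive measure. Let $\Omega'$ be the union of the finitely many chambers $\gamma D_0$ with $(\gamma,\sigma)\in\mathcal G(D_0)$. Each $\varphi$ vanishes on $D_0$ and hence on $\Omega'$. Because $\Pi g-Qg\in\tilde E\ominus E$, we obtain
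$$Qg=\Pi g\ \text{ on }\Omega'\qquad\text{for every function }g\in H\text{ of }q. \tag{3.2}$$

Let $D\subset\Omega'$ be a chamber and $\xi\in\partial D\cap\Omega^*$. Choose $g\in C_c^\infty(\Omega^*)$ with $g(\xi)=1$ and with $g(\gamma\xi)=0$ whenever $(\gamma,\sigma)\in\mathcal G(D)$ and $\gamma\xi\ne\xi$. By (S1) and (S3), $Qg$ is continuous and vanishes on $Z$. Approaching $\xi$ from $D$ in (3.2) yields
$$\sum_{(\gamma,\sigma)\in\mathcal G(D),\ \gamma\xi=\xi}\sigma=0 .$$
The pair $(\mathrm{id},1)$ occurs in this sum. Hence some $(\gamma,-1)\in\mathcal G(D)$ fixes $\xi$, and $\gamma\ne\mathrm{id}$ because $\mathcal E$ does not vanish on $D$.

The boundaries in $\Omega^*$ of the chambers in $\Omega'$ are thus covered by the fixed sets of finitely many nontrivial isometries. Let $\Sigma$ be the union of those fixed sets that have codimension at least two and of the intersections of distinct fixed hyperplanes. If $\xi\notin\Sigma$, then $\gamma$ is a reflection, and a small ball around $\xi$ meets $\partial D$ only in its mirror. One half of the ball lies in $D$ and the other in $\gamma D\subset\Omega'$.

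It follows that $\overline{\Omega'}$ meets the connected set $\Omega^*\setminus\Sigma$ in a relatively open and closed subset. Hence $\Omega'$ contains all chambers, the mirror condition holds, and $E=\tilde E$. This proves the claim for $r=d$. For $r<d$, the only possible mirrors are the parallel lines $q_2=\text{const}$. We lift the isometries to $\mathbb R^d$, add the rotations of $x'$ with sign $+1$, and take $\Sigma=\{x'=0\}$. ∎

## 4. Subspace characterization of the Newton snapshots

**Theorem 4.1.** *There is a smallest symmetry class $H_F$ that contains $F$. For all $a,b>0$ and $\bar u\in\mathbb R$,*
$$\overline{\textstyle\bigcup_{k}X_k}=H_F .$$
*Moreover, $y_u(t)\in H_F$ for all controls $u$ and all $t$.*

*Proof.* The space $X:=\overline{\bigcup_kX_k}$ is $\bar S$-invariant and contains
$$\bar y=\int_0^\infty\bar S(t)(F\bar u+2b\bar y^3)\,dt .$$
The semigroup $\bar S$ is strongly continuous on $L^6$ and maps $H$ boundedly into $L^\infty$ for $t>0$. Thus every bounded element of $X$ is an $L^6$-limit of bounded elements of $\bigcup_kX_k$, and $X$ contains all triple products of its bounded elements. In particular, multiplication by $3b\bar y^2$ preserves $X$. The Dyson–Phillips series shows that $X$ is $S$-invariant. By Theorem 3.7 with $\omega=\Omega$, it is a symmetry class.

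Let $Y$ be any symmetry class that contains $F$. By Proposition 3.2, the local Picard iteration for (1.1) in $L^6$ preserves $Y\cap L^6$. Hence solutions that start there remain there. The solution with $y(0)=0$ and $u\equiv\bar u$ converges to $\bar y$ in $H$ by monotonicity, so $\bar y\in Y$. Therefore $Y$ contains all $y_u(t)$, is $\bar S$-invariant, and contains every $X_k$ by induction. ∎

The theorem does not require the Newton iteration to converge. In many situations, only ordinary symmetries occur.

**Corollary 4.2.** *Let $F\ge0$, or let $d\ge2$ and let $\partial\Omega$ contain no open piece of a hyperplane. Then*
$$H_F=\{f\in H\mid f\circ\gamma=\sigma f\text{ for all isometries }\gamma\text{ and signs }\sigma\text{ with }\gamma\Omega=\Omega,\ F\circ\gamma=\sigma F\}.$$

*Proof.* The right-hand side is a symmetry class that contains $F$. Consider the triples $(D,\gamma,\sigma)$ constructed for $E=H_F$ in Theorem 3.7. It suffices to show that each satisfies $\gamma\Omega=\Omega$ and $F\circ\gamma=\sigma F$ on $\Omega$.

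All chambers are images of one another, so $F$ vanishes identically on none of them. If $F\ge0$, this excludes $\sigma=-1$. Then there are no mirrors and only one chamber, which has full measure.

In the second case, let $\varrho D$ be a neighbor of $D$ across a flat piece $W\subset\Omega$ of a mirror. Since $\gamma W\not\subset\partial\Omega$, the set $\gamma W\subset\partial(\gamma D)$ contains a point of $\Omega\setminus\Sigma$. The reflection at that point is $\varrho'=\gamma\varrho\gamma^{-1}$. Thus $\gamma\varrho D=\varrho'\gamma D$ is a chamber, and
$$F(\gamma\varrho x)=-F(\gamma x)=\sigma F(\varrho x)\qquad\text{for a.a. }x\in D .$$
Any two chambers are joined by a chain of neighbors because $\Omega\setminus\Sigma$ is connected. Hence $\gamma$ permutes the chambers, and $F\circ\gamma=\sigma F$ on all of them. ∎

## 5. Subspace characterization of the reachable states

In this section, let $F\in L^\infty(\Omega)$, let $\omega:=\{F\neq0\}$, and let $P$ be multiplication by $1_\omega$. Since $\omega$ is merely measurable, iterated Lie brackets involving $P$ and $\Delta$ are not available. We work instead with the analytic functionals that vanish on the reachable states.

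### 5.1. The prolonged equation

Fix $n\in\mathbb N$, and let $\mathbb A$ be the commutative algebra with basis $1,\epsilon_1,\dots,\epsilon_n$ and relations $\epsilon_i\epsilon_j=0$ for all $i,j$. We consider (1.1) for $\mathbb A$-valued states and controls. The control $u+\sum_j\epsilon_jw_j$ steers $\bar y$ to $y_u+\sum_j\epsilon_jv_j$, where $v_j$ is the derivative of $u\mapsto y_u$ in direction $w_j$.

Let $L:=L^6(\Omega;\mathbb A)$, regarded as a real Banach space. Let $\Theta_t^c:L\to L$ be the flow for the constant control $c\in\mathbb A$, and set $\Theta_t:=\Theta^0_t$. For an analytic $\Phi:L\to\mathbb R$, we write $\Phi_m$ for its $m$th derivative at $0$, a symmetric $m$-linear form. The following lemma is proved in the appendix.

**Lemma 5.1.** *The map $(t,c,y)\mapsto\Theta_t^c(y)$ is analytic on $(0,\infty)\times\mathbb A\times L$, and the flow preserves boundedness. Let $\Psi:L\to\mathbb R$ be analytic, $\tau>0$, and $\Phi:=\Psi\circ\Theta_\tau$. For bounded $y,z$ and $t\downarrow0$,*
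$$\Phi(y+\Theta_t(z)-z)=\Phi(y)+\Phi'(y)(S(t)z-z)-tb\,\Phi'(y)z^3+o(t). \tag{5.1}$$
*For $y=z=\sum_{i=1}^m\zeta_if_i$ with bounded $f_i$, the remainder is still $o(t)$ after applying $\partial_{\zeta_1}\cdots\partial_{\zeta_m}$ at $\zeta=0$. For bounded arguments and $\tau\downarrow0$, we have $\Phi'(y)v\to\Psi'(y)v$ and $\Phi_m(f_1,\dots,f_m)\to\Psi_m(f_1,\dots,f_m)$.*

Let $\mathcal O$ be the set of all states
$$\Theta^{c_l}_{t_l}\circ\dots\circ\Theta^{c_1}_{t_1}(\bar y),\qquad l\ge1,\ t_i>0,\ c_i\in\mathbb A, \tag{5.2}$$
and let $\mathcal I$ be the space of analytic functionals on $L$ that vanish on $\mathcal O$. If $\Phi\in\mathcal I$, then $\Phi\circ\Theta_t^c\in\mathcal I$. Moreover, $\Phi(0)=0$ because $\Theta_t(\bar y)\to0$ in $L$ as $t\to\infty$.

### 5.2. Scaling on the support of the actuator

We call a continuous affine vector field $V$ on $L$ *tangent* if $y\mapsto\Phi'(y)V(y)$ belongs to $\mathcal I$ for every $\Phi\in\mathcal I$. Linear combinations and pointwise limits of tangent fields are tangent. The next proof adapts the conjugation by translations that underlies [1, 6, 10].

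**Lemma 5.2.** *The constant fields $cF$, $c\in\mathbb A$, are tangent. With $M_\beta:=\beta P+(1-P)$, we have $\Phi\circ M_\beta\in\mathcal I$ for all $\Phi\in\mathcal I$ and $\beta>0$.*

*Proof.* Let $y\in\mathcal O$ and $\Phi\in\mathcal I$. Differentiate $\Phi(\Theta_t^{\alpha c}(y))=0$ at $\alpha=0$, divide by $t$, and let $t\downarrow0$. This gives $\Phi'(y)(cF)=0$.

If $V$ is tangent, then the analytic function $s\mapsto\Phi(e^{sV}y)$ vanishes to infinite order at $s=0$. Thus composition with the flow of $V$ preserves $\mathcal I$.

Let $f$ be a bounded real-valued function that is tangent as a constant field. Let $\Psi\in\mathcal I$ and $\Phi:=\Psi\circ\Theta_\tau$. Three successive compositions show that $\Phi(\Theta_t(y+\alpha f)-\alpha f)=0$ for all $\alpha\in\mathbb R$. By (5.1),
$$b\,\Phi'(y)(y+\alpha f)^3=\lim_{t\downarrow0}t^{-1}\Phi'(y)(S(t)-1)(y+\alpha f).$$
The right-hand side is affine in $\alpha$, so $\Phi'(y)f^3=\Phi'(y)(f^2y)=0$. Letting $\tau\downarrow0$ shows that $f^3$ and $y\mapsto f^2y$ are tangent.

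By polarization and induction, the fields $F^{2k+1}$ and $y\mapsto F^{2k}y$ are tangent for all $k\ge1$. Hence so is
$$y\mapsto Py=\lim_{k\to\infty}\big(1-(1-F^2/\|F\|_\infty^2)^k\big)y .$$
Its flow consists of the maps $M_\beta$. ∎

### 5.3. Separation of the Taylor coefficients

We call a closed subspace $E\subset H$ *reducing* if it is invariant under $S$ and $P$. Let $E^\Omega$ be the set of elements of $L$ with components in $E$. Let $E^\omega$ be the set of bounded elements with components in $PE$. For every $t>0$,
$$S(t)E^\omega\text{ is dense in }E^\Omega. \tag{5.3}$$
Indeed, if $\varphi\in E$ is orthogonal to $S(t/2)PE$, then $PS(t/2)\varphi=0$, and (S2) gives $\varphi=0$. Bounded functions are dense in $PE$. Thus the $L^6$-closure of $S(t)(PE\cap L^\infty)$ contains $S(t/2)E$, and (5.3) follows from (S3).

A tuple $(E_1,\dots,E_m)$ of reducing spaces is *null* if $\Phi_m$ vanishes on $E_1^\omega\times\dots\times E_m^\omega$ for all $\Phi\in\mathcal I$. The empty tuple is null because $\Phi(0)=0$.

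**Lemma 5.3.** *Let $E_1,\dots,E_m$ be reducing.*

*(a) Let $E_1$ be the smallest reducing space that contains a set $\mathcal N\subset L^\infty(\Omega)$. Suppose that $\Phi_m(cf,f_2,\dots,f_m)=0$ for all $\Phi\in\mathcal I$, $c\in\mathbb A$, $f\in\mathcal N$, and $f_i\in E_i^\omega$. Then $(E_1,\dots,E_m)$ is null.*

*(b) Let $(E_1,\dots,E_m)$ be null and $m\ge3$. Then, for all $\Psi\in\mathcal I$ and $f_i\in E_i^\omega$,*
$$\sum_{i<j<k}\Psi_{m-2}\big(f_if_jf_k,\ (f_l)_{l\ne i,j,k}\big)=0 .$$

*Proof.* Suppose that $f_1,\dots,f_m\in L$ satisfy $\Phi_m(f_1,\dots,f_m)=0$ for all $\Phi\in\mathcal I$, and set $g_i:=S(t)f_i$. The map $\Theta_t$ is odd and has derivative $S(t)$ at $0$. Lemma 5.2 and the chain rule give
$$0=(\Phi\circ M_\beta\circ\Theta_t)_m(f_1,\dots,f_m)=\Phi_m(M_\beta g_1,\dots,M_\beta g_m)+p(\beta).$$
Here $p$ collects terms involving $\Phi_j$ with $j\le m-2$, so it is a polynomial of degree at most $m-2$. The coefficients of $\beta^m$ and $\beta^{m-1}$ yield
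$$\Phi_m(Pg_1,\dots,Pg_m)=0,\qquad\sum_i\Phi_m(Pg_1,\dots,(1-P)g_i,\dots,Pg_m)=0. \tag{5.4}$$

(a) Let $K$ be the closed subspace of all $f\in L^6(\Omega)$ that have the property assumed for the elements of $\mathcal N$. The first identity in (5.4), together with (5.3) for $E_2,\dots,E_m$, gives $PS(t)K\subset K$. Hence
$$\{g\in H\mid PS(t)g\in K\text{ for all }t>0\}$$
contains $\mathcal N$. This space is closed and $S$-invariant. It is $P$-invariant because $PS(t)Pg=\lim_{s\downarrow0}PS(t)PS(s)g$. Thus it contains $E_1$. Every bounded $g\in PE_1$ therefore satisfies $g=\lim_{t\downarrow0}PS(t)g\in K$.

(b) By (5.3), both identities in (5.4) hold for all $g_i\in E_i^\Omega$. Choosing $g_l\in E_l^\omega$ for all $l\ne i$, we see that $\Phi_m$ vanishes if one argument lies in $E_i^\Omega$ and the others lie in $E_l^\omega$.

Now let $\Phi:=\Psi\circ\Theta_\tau$, and differentiate (5.1) with $y=z=\sum_i\zeta_if_i$. This gives
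$$\begin{aligned}(\Phi\circ\Theta_t-\Phi)_m(f_1,\dots,f_m)={}&\sum_i\Phi_m(f_1,\dots,S(t)f_i-f_i,\dots,f_m)\\&-6tb\sum_{i<j<k}\Phi_{m-2}\big(f_if_jf_k,(f_l)_{l\ne i,j,k}\big)+o(t).\end{aligned}$$
The left-hand side vanishes because the tuple is null. The first sum vanishes by the preceding paragraph. Divide by $t$, let $t\downarrow0$, and then let $\tau\downarrow0$. ∎

Part (b) controls only a sum of products. The following induction isolates its terms.

**Lemma 5.4.** *Every $\Phi\in\mathcal I$ vanishes on $(H_F)^\Omega$.*

*Proof.* Let $R_1$ be the smallest reducing space that contains $F$. For odd $\ell\ge3$, let $R_\ell$ be the smallest reducing space that contains all products $fgh$ of bounded functions $f\in PR_i$, $g\in PR_j$, $h\in PR_k$, where $i,j,k$ are odd and $i+j+k=\ell$.

We claim that every tuple $(R_{\ell_1},\dots,R_{\ell_m})$ is null. We use lexicographic induction on the pair $(\sum_i\ell_i,\min_i\ell_i)$ and assume that $\ell_1$ is the smallest index.

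If $\ell_1=1$, then $(R_{\ell_2},\dots,R_{\ell_m})$ is null. We apply this to the functional $y\mapsto\Phi'(y)(cF)$, which lies in $\mathcal I$ by Lemma 5.2. We obtain $\Phi_m(cF,f_2,\dots,f_m)=0$, and Lemma 5.3(a) applies.

If $\ell_1\ge3$, let $fgh$ be one of the generators of $R_{\ell_1}$, with $i+j+k=\ell_1$. The tuple with indices $(i,j,k,\ell_2,\dots,\ell_m)$ has the same sum and a smaller minimum, so it is null. Apply Lemma 5.3(b) to $cf,g,h,f_2,\dots,f_m$. Every term except $\Phi_m(cfgh,f_2,\dots,f_m)$ keeps at least one of $cf,g,h$ as a separate argument. Such a term belongs to a tuple with the same sum and a smaller minimum, so it vanishes. Hence the remaining term vanishes too, and Lemma 5.3(a) proves the claim.

The space $E:=\overline{\sum_\ell R_\ell}$ is reducing. Applying $PS(t)$ with small $t$ shows that every bounded element of $PE$ is an $L^6$-limit of finite sums of bounded elements of the spaces $PR_\ell$. Consequently, $(E,\dots,E)$ is null for every length, and $E$ satisfies Assumption 3.3. By Theorem 3.7, $E$ is a symmetry class, and so $H_F\subset E$.

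By Proposition 3.2, $\Theta_t$ maps $E^\Omega$ into itself, and so do its derivatives at $0$. Suppose that $\Phi_j$ vanishes on $(E^\Omega)^j$ for all $j<m$. For $f_i\in E^\omega$, the chain rule then gives
$$0=(\Phi\circ\Theta_t)_m(f_1,\dots,f_m)=\Phi_m(S(t)f_1,\dots,S(t)f_m).$$
By (5.3), $\Phi_m$ vanishes on $(E^\Omega)^m$. Induction and analyticity give $\Phi=0$ on $E^\Omega$. ∎

### 5.4. Accessibility

This leads to our main result.

**Theorem 5.5.** *Let $F\in L^\infty(\Omega)$, let $T,\delta>0$, and let $\psi^1,\dots,\psi^n\in H_F$ be linearly independent. Then*
$$\Big\{\big((\psi^i,y_u(T))_H\big)_{i=1}^n\ \Big|\ u\text{ piecewise constant},\ \|u-\bar u\|_{L^\infty(0,T)}<\delta\Big\}$$
*has nonempty interior in $\mathbb R^n$. In particular, the closed span of these states $y_u(T)$ equals $H_F=\overline{\bigcup_kX_k}$.*

*Proof.* The polynomial
$$\Phi\Big(y+\sum_j\epsilon_jv_j\Big):=\det\big((\psi^i,v_j)_H\big)$$
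does not vanish identically on $(H_F)^\Omega$. By Lemma 5.4, it is nonzero at some state (5.2). Its value at that state is analytic in $(t_i,c_i)_i$. We may therefore assume that $\sum_it_i<T$ and that all $c_i$ lie within distance $\delta$ of $\bar u$.

We precede this control by the constant $\bar u$, which keeps the state at $\bar y$, so that the total time is $T$. Write the resulting control as $u+\sum_j\epsilon_jw_j$. Then the map
$$\mathbb R^n\ni\alpha\mapsto\big((\psi^i,y_{u+\sum_j\alpha_jw_j}(T))_H\big)_i$$
has an invertible Jacobian at $0$. The inverse function theorem gives the first claim. The second follows from the case $n=1$ and Theorem 4.1. ∎

**Remark 5.6.** The states thus have a nontrivial component along every direction that the snapshot procedure generates. Moreover, for any orthonormal basis built from the snapshots, no coefficient of the state is a function of finitely many others. A nonlinear reconstruction from finitely many POD coefficients can be accurate, but it cannot be exact.

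## 6. The number of Newton steps

Let $\bar u=0$, so that $\bar y=0$ and $\bar S=S$. We write $F_\lambda$ for the projection of $F$ onto the eigenspace $H_\lambda$ of $-\Delta$. Then $X_1$ is the closed span of the $F_\lambda$.

**Proposition 6.1.** *Let $\Omega=(0,\pi)^d$ with $d\in\{2,3\}$, and let $W_\Lambda:=\bigoplus_{\lambda\le\Lambda}H_\lambda$. For every $F\ne0$,*
$$\frac{\dim(X_1\cap W_\Lambda)}{\dim(H_F\cap W_\Lambda)}\to0\qquad\text{as }\Lambda\to\infty .$$

*Proof.* The domain has no continuous rotational symmetry, so $r=d$ in the construction of Section 3 for $E=H_F$. Choose a ball $B$ in a chamber $D$ whose finitely many images under $\mathcal G(D)$ are disjoint. Copying with the signs $\sigma$ embeds $H_0^1(B)$ into $H_F$ and preserves Rayleigh quotients. By the min-max principle and Weyl's law, the denominator is at least $c\Lambda^{d/2}$ for large $\Lambda$.

The numerator is at most the number of integers up to $\Lambda$ that are sums of $d$ positive squares. This number is at most $\Lambda$ for $d=3$. It is $O(\Lambda/\sqrt{\log\Lambda})$ for $d=2$ by Landau's theorem [11]. ∎

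By Theorem 5.5, one-step models on squares and cubes therefore have an error floor for every bounded actuator. Typically, the second step already supplies all missing directions.

**Proposition 6.2.** *For every $\Omega$ as in Assumption 2.1, the set of actuators with $X_2=H$ contains a dense $G_\delta$ subset of $H$.*

*Proof.* Let $\varphi$ be an eigenfunction and $\Lambda>0$, and define $W_\Lambda$ as above. We claim that $(\varphi,G_{\mu_1}G_{\mu_2}G_{\mu_3})_H\ne0$ for some $G\in H$ and some eigenvalues $\mu_i>\Lambda$. Otherwise, (S3) and polarization give $(\varphi,f^2g)_H=0$ for all $f,g\in L^6\cap W_\Lambda^\perp$. Choose $0\ne f\in C_c^\infty(\Omega)\cap W_\Lambda^\perp$. Then $\varphi f^2\in W_\Lambda$ is nonzero, analytic, and compactly supported, which is impossible.

Fix $\lambda$ and apply the claim repeatedly. In each round, take $\varphi\in H_\lambda$ orthogonal to the products found so far and $\Lambda$ larger than the eigenvalues used so far. We obtain one actuator $F$ and $\dim H_\lambda$ triples for which the projections of $F_{\mu_1}F_{\mu_2}F_{\mu_3}$ onto $H_\lambda$ form a basis.

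Their determinant is thus a nonzero continuous polynomial in $F$, and it is nonzero on an open dense set. For $F$ in this set, $H_\lambda\subset X_2$ because $X_2$ is $S$-invariant. Baire's theorem completes the proof. ∎

**Example 6.3.** No finite number of steps suffices for all actuators. For $\Omega=(0,\pi)$ and $F(x)=\sin x$, the space $X_k$ consists of the odd polynomials in $\sin x$ of degree at most $3^{k-1}$. The limit $H_F$ consists of all functions that are even about $\pi/2$.

## 7. Conclusion

For the guiding example of [12] with a bounded actuator, three spaces coincide: the limit of the simplified Newton snapshot spaces, the closed span of the reachable states, and the symmetry class of the actuator. Symmetry is the only obstruction to accessibility in finite-dimensional projections. At the zero state, the first Newton step misses almost all required modes on squares and cubes, while two steps generically span the whole space on every admissible domain.

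These results are qualitative. They give no decay rate for the POD eigenvalues and no size for the open sets in Theorem 5.5. We do not know whether that theorem holds for unbounded $F\in L^2(\Omega)$.

## Appendix A. Proof of Lemma 5.1

*The flow.* The cube maps $L^6$ analytically to $L^2$, and $\|S(t)\|_{L^2\to L^6}\le Ct^{-1/2}$. This gives local solutions in $L$. Let $y_0$ be the coefficient of $1\in\mathbb A$ in a solution. Every component solves a heat equation with the nonnegative potential $by_0^2$ or $3by_0^2$. Hence the $L^6$- and $L^\infty$-norms grow at most linearly, and solutions are global.

For analyticity, we use the usual rescaling of time; cf. [9, Sec. 3.4]. The function $z(s):=\Theta^c_{ts}(y)$ is a zero in $C([0,1];L)$ of
$$z(s)-S(ts)y-t\int_0^sS(t(s-s'))\big(cF-bz(s')^3\big)\,ds' .$$
This expression is analytic in $(t,c,y,z)$ for $t>0$. Its derivative in $z$ is the identity plus a weakly singular Volterra operator and is therefore invertible. The analytic implicit function theorem applies.

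*A bound in $H^{-1}$.* Let $w$ range over a bounded subset of $L^\infty$ on whose image under $\Theta_\tau$ the derivatives $\Psi'$ and $\Psi''$ are bounded. We claim that
$$|\Phi''(w)[v,v]|\le C\|v\|_{H^{-1}}^2, \tag{A.1}$$
where $C$ may depend on $\tau$. Let $U(s,s')$ be the propagator of $a\Delta-3b\,\Theta_s(w)^2$. The potential is bounded, so $|U(s,s')g|\le C\,S(s-s')|g|$ pointwise for $0\le s'\le s\le\tau$. The first two derivatives of the flow in direction $v$ are
$$v_1(s)=U(s,0)v,\qquad v_2(\tau)=-6b\int_0^\tau U(\tau,s)\big(\Theta_s(w)\,v_1(s)^2\big)\,ds .$$
The spectral theorem gives $\int_0^\infty\|S(s)v\|_{L^2}^2\,ds\le C\|v\|_{H^{-1}}^2$ and $\|S(s)v\|_{L^2}\le Cs^{-1/2}\|v\|_{H^{-1}}$. Gronwall's lemma then yields $\|v_1(s)\|_{L^2}\le\|S(s)v\|_{L^2}+C\|v\|_{H^{-1}}$. With smoothing from time $\tau/4$ onward, we obtain
$$\int_0^\tau\|v_1(s)\|_{L^2}^2\,ds+\sup_{\tau/2\le s\le\tau}\|v_1(s)\|_{L^\infty}^2\le C\|v\|_{H^{-1}}^2 .$$
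We split the integral for $v_2(\tau)$ at $\tau/2$. We use the $L^1$–$L^\infty$ bound for $U$ on the first part and the $L^\infty$ bound on the second. This gives $\|v_2(\tau)\|_{L^\infty}\le C\|v\|_{H^{-1}}^2$, and the chain rule yields (A.1).

*The expansion.* For bounded $z$, the increment $v_t:=\Theta_t(z)-z$ is bounded in $L^\infty$ and tends to zero in $L$. The variation of constants formula gives
$$v_t=S(t)z-z-tbz^3+o(t)\qquad\text{in }L .$$
In an orthonormal eigenbasis, dominated convergence shows that
$$t^{-1}\|S(t)z-z\|_{H^{-1}}^2=\sum_j\frac{(1-e^{-at\lambda_j})^2}{t\lambda_j}\,|z_j|^2\to0 .$$
Thus $\|v_t\|^2_{H^{-1}}=o(t)$. For small $t$, (A.1) applies on the segment from $y$ to $y+v_t$, and Taylor's formula gives (5.1).

*Derivatives.* The functional $\Psi$ extends holomorphically to a small ball around $0$ in the complexification of $L$. By a contraction argument, the maps $\Theta_s$, $0\le s\le\tau$, extend to a small ball in complex $L^\infty$. The preceding estimates therefore hold with uniform constants for $y=z=\sum_i\zeta_if_i$, where $\zeta$ lies in a small complex polydisc.

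On this polydisc, the remainder in (5.1) divided by $t$ is holomorphic, is uniformly bounded, and tends to zero pointwise. By Cauchy's formula, its derivatives at $\zeta=0$ tend to zero. The same argument applied to $\Psi(\Theta_\tau(y))-\Psi(y)$ gives the convergence of $\Phi_m$ as $\tau\downarrow0$. Finally, taking $w=y$ in the definition of $U$, we have $\Phi'(y)v=\Psi'(\Theta_\tau(y))U(\tau,0)v\to\Psi'(y)v$. ∎
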